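# When Local Updates Cannot Help Gradient Tracking: Tight Bounds under Similarity and Over-Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li and Sun proved that Decentralized Gradient Tracking (DGT) with $K$ additional local updates reaches accuracy $\varepsilon$ in $\mathcal O(\Phi\log\frac1\varepsilon)$ communication rounds, where
$$\Phi=\frac{L}{\mu(K+1)}+\frac{\delta+\mu}{\mu(1-\rho)}+\frac{\rho}{(1-\rho)^2}\cdot\frac{L+\delta}{\mu}.$$
Here $L/\mu$ is the condition number, $\delta$ the second-order heterogeneity, and $\rho$ the mixing parameter. In a remark, they ask whether over-parameterization permits a better bound. We show that it does not. For all $K$, $\rho$ and $0<\delta\le L$, there are convex losses with a common minimizer on which every constant step size requires $\Omega(\Phi\log\frac1\varepsilon)$ rounds. On well-connected networks, the last term comes from an attracting cycle that exists even when all local Hessians are identical. A similar cycle exists for every symmetric mixing matrix with nonnegative entries and positive diagonal, except exact averaging. The obstruction is nonlinear: for least squares with positive semidefinite mixing, we prove that the factor $(L+\delta)/\mu$ in the last term can be replaced by $1$.

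## I. Introduction

Let $m$ agents, connected by a fixed network, solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where agent $i$ can evaluate exact gradients of $f_i$ only. Gradient tracking [2]–[4] solves (1) at a linear rate by maintaining a local estimate of $\nabla f$. To save communication, each agent may take $K$ additional gradient steps per round [5]. We call the resulting method local DGT.

Wu, Li and Sun [1] showed that these steps are useful when the local Hessians are close. They bound the number of rounds by $\mathcal O(\Phi\log\frac1\varepsilon)$, with
$$\Phi:=\frac{L}{\mu(K+1)}+\frac{\delta+\mu}{\mu(1-\rho)}+\frac{\rho}{(1-\rho)^2}\cdot\frac{L+\delta}{\mu}.\tag{2}$$
Under exact averaging ($\rho=0$), a large $K$ removes $L$ from the bound. On any other network, $L$ remains in the last term, however large $K$ is and however small $\delta$ is.

In the remark following their Theorem 3, the authors ask whether their bound for local DGT can be improved in the over-parameterized regime, where the local losses share a minimizer. There is reason to expect so. For over-parameterized least squares, their bound for local Decentralized Gradient Descent (DGD) has no such term. We therefore study the question:

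> *Can similarity and a shared minimizer free local DGT from the condition number when averaging is inexact?*

### A. Summary of contributions

- **The bound (2) is tight.** It is attained, up to a universal constant, by convex losses with a common minimizer, even if the step size is tuned to the instance (Theorem 1). On some of these instances, local DGD is faster than local DGT by an arbitrarily large factor.
- **Exact averaging is the only exception.** For every other symmetric mixing matrix with nonnegative entries and positive diagonal, the complexity stays proportional to $L/\mu$ for all $K$, even when $\delta=0$ (Theorem 2).
- **Exact local solves do not help.** The connectivity condition $\rho\lesssim\delta/L$ in the analysis of SONATA in [8] is necessary (Theorem 3).
- **Least squares behaves differently.** With a positive semidefinite mixing matrix, the complexity of local DGT is $\mathcal O\big(\frac{L}{\mu(K+1)}+\frac{\delta}{\mu(1-\rho)}+\frac1{(1-\rho)^2}\big)$ (Theorem 4). This improves the bound of [1] for linear regression.

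### B. Related works

Upper bounds for gradient tracking under similarity appear in [1] for local gradient steps, and in [6]–[8] for local proximal steps. To remove polynomial dependence on $L$, these works assume that $\rho$ is very small or use several gossip steps per round. They do not show that this is necessary. The relation between topology and the benefit of local updates was also left open in [5].

Three recent papers give negative results for gradient tracking. Wang and Wang [9] solve performance estimation problems numerically for DIGing, without a similarity assumption, and find that the gain from local updates saturates. Wu and Wang [10] show, on a convex quadratic problem with exact averaging, that the step size must scale as $1/K$. Alghunaim, Cai and Sayed [12] use a two-agent matrix with an eigenvalue near $-1$ to prove lower bounds on noise amplification. The role of negative eigenvalues was noted earlier in [11].

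Our Lemma 4 adapts the linear mechanisms of [10] and [12]. These mechanisms cannot produce the term $\rho L/\mu$ for positive semidefinite mixing, as Theorem 4 shows. The results under similarity in [13], [14] concern server-based methods, where this term is absent.

Cycles have been used to disprove convergence of centralized methods [15], [16]. Realizing prescribed gradients by smoothing a maximum of simple functions is also a known technique [17]. We combine these ideas to build a cycle that attracts nearby trajectories. As a result, one function defeats all sufficiently long local phases.

*Notations.* We write $N=K+1$, $\tau=N\eta$ and $J=\frac1m\mathbf 1\mathbf 1^T$, where $\eta$ is the step size. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for operators, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## II. Preliminaries: DGT with local updates

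All agents start at a common point $x_0$, with $y^i_{0,0}=\nabla f_i(x_0)$. In round $r$, agent $i$ computes, for $k=0,\dots,K$,
$$y^i_{r,k}=y^i_{r,0}+\nabla f_i(x^i_{r,k})-\nabla f_i(x^i_{r,0}),\qquad x^i_{r,k+1}=x^i_{r,k}-\eta y^i_{r,k}.\tag{3}$$
It then communicates:
$$x^i_{r+1,0}=\sum_j w_{ij}x^j_{r,N},\qquad y^i_{r+1,0}=\sum_j w_{ij}\big(y^j_{r,0}+\nabla f_j(x^j_{r+1,0})-\nabla f_j(x^j_{r,0})\big).\tag{4}$$
This is the local DGT method of [1]. Local DGD uses $\nabla f_i(x^i_{r,k})$ in place of $y^i_{r,k}$.

**Assumption 1.** The average $f$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** The matrix $W=[w_{ij}]$ is symmetric, with nonnegative entries and positive diagonal. It satisfies $W\mathbf 1=\mathbf 1$ and $\rho:=\|W-J\|<1$.

**Assumption 3.** Each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.

**Assumption 4.** The $f_i$ are convex and have a common minimizer.

Together, these imply the over-parameterization and restricted heterogeneity assumptions of [1]. For two agents we use
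$$W_\omega=\frac12\begin{pmatrix}1+\omega&1-\omega\\1-\omega&1+\omega\end{pmatrix},\qquad |\omega|<1,$$
whose eigenvalues are $1$ and $\omega$.

An *instance* consists of the losses and $x_0$. Put $\bar x^r=\frac1m\sum_i x^i_{r,0}$. Let $R(\varepsilon)$ be the least $R$ such that $f(\bar x^r)-f^\star\le\varepsilon$ for all $r\ge R$. We measure communication complexity by
$$\mathcal C:=1+\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\log(1/\varepsilon)}\in[1,\infty].$$
It is finite exactly when the optimality gap decays geometrically.

Theorem 1 of [1] states that, under Assumptions 1–3, some constant step size gives $\mathcal C\lesssim\Phi$. Theorem 2 of [1] covers $\beta$-weakly convex $f$ satisfying the Polyak–Łojasiewicz (PL) condition, with $\delta+\beta$ in place of $\delta$. We use these results only for comparison.

## III. Main results

### A. Local DGT under over-parameterization

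**Theorem 1.** *Let $L\ge8\mu>0$, $0<\delta\le L$, $0\le\rho<1$ and $K\ge0$. There are a two-agent matrix $W$ with $\|W-J\|=\rho$ and an instance of dimension at most $7$, satisfying Assumptions 1–4, on which local DGT has*
$$\mathcal C\gtrsim\Phi\qquad\text{for every }\eta>0.$$
*If $\rho\le\frac12$, then $W$ is positive semidefinite. If $\rho>\frac12$, then the $f_i$ are least squares losses.*

The proof is in Section IV-A. Combined with [1], the theorem determines the worst-case complexity of local DGT up to a constant, with or without over-parameterization.

**Communication-computation tradeoff.** For $\rho\le\frac12$, local updates improve the worst-case complexity over $K=0$ by a factor of order exactly
$$\min\Big\{K+1,\ \frac1\rho,\ \frac L{\delta+\mu}\Big\}.$$
The network limits the gain to $1/\rho$, however similar the data are.

**Tracking can be harmful.** Suppose $\delta\le\mu/2$, so that every $f_i$ is $\frac\mu2$-strongly convex. With $\eta=1/(L+\delta)$, each step of local DGD contracts the distance to the common minimizer by $1-\eta\mu/2$. Mixing does not increase the sum of squared distances. Hence local DGD has $\mathcal C\lesssim1+L/(\mu N)$, as observed in [18].

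For $N\ge L/\mu$, the instances of Theorem 1 therefore give
$$\mathcal C_{\rm DGD}\lesssim1,\qquad \mathcal C_{\rm DGT}\gtrsim\frac{\rho}{(1-\rho)^2}\cdot\frac L\mu .$$
This proves, in the worst-case sense, the conjecture in [1] that local DGD can outperform local DGT on least squares when $\delta$ is small and $\rho$ is large.

**Remark 1.** Our instances are convex, and hence $\beta$-weakly convex for every $\beta\ge0$. The PL bound of [1] is thus also tight whenever $\beta\lesssim\delta+\mu+\rho L$. This includes every $\beta\le L$ when $\rho$ is bounded away from zero. We make no claim about the dependence on $\beta$ outside this range.

### B. General networks

We call an eigenvalue $\omega$ of $W$ *balanced* if there are unit vectors $n_1,\dots,n_m$ in some $\mathbb R^n$ with $\sum_jw_{ij}n_j=\omega n_i$ for all $i$. For $W_\omega$, take $n_1=1$ and $n_2=-1$.

If $W$ is invariant under a transitive group of permutations of the agents, then every eigenvalue is balanced. Indeed, its eigenprojector has constant diagonal, and the normalized columns of that projector serve as the $n_i$.

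**Theorem 2.** *Let $W\ne J$ satisfy Assumption 2. There is $c_W>0$ with the following property. For all $L\ge8\mu>0$, some instance satisfying Assumptions 1 and 3 with $\delta=0$ has*
$$\mathcal C\ge c_W\,\frac L\mu\qquad\text{for all }K\ge0\text{ and all }\eta>0 .$$
*If $W$ has a balanced eigenvalue $\omega\in(0,\frac12]$, one can take $c_W\gtrsim\omega$.*

The proof is in Section IV-B. For $W=J$ and $\delta=0$, the bound (2) equals $1+L/(\mu N)$. Thus $J$ is the only matrix in Assumption 2 for which local updates can remove the condition number.

As an example, consider the ring of $m\ge3$ agents with weights $\frac14,\frac12,\frac14$. It has the eigenvalue $\cos^2(\pi\lceil m/4\rceil/m)\in[0.09,0.5]$, so $c_W$ is a universal constant.

### C. Exact local solves

Replace the local phase (3) by
$$x^i_{r,N}=\arg\min_x\Big\{f_i(x)+\langle y^i_{r,0}-\nabla f_i(x^i_{r,0}),x\rangle+\frac\xi2\|x-x^i_{r,0}\|^2\Big\},\tag{5}$$
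and keep (4). This is SONATA [6] with a full surrogate and unit step size, called Exact-PDO in [8].

**Theorem 3.** *Let $W=W_\rho$ with $0<\rho\le\frac12$, and let $\rho L\ge2000\mu$ and $\delta>0$. There is an instance satisfying Assumptions 1 and 3, with strongly convex $f_i$ and $\nabla f_i(x_0)=\nabla f(x_0)$, such that:*

1. *the method (4)–(5) does not converge to the minimizer if $0\le\xi\le\rho L/(2\cdot10^6)$;*
2. *$\mathcal C\gtrsim\rho L/\mu$ for every $\xi\ge0$.*

The proof is in Section IV-C. The trackers in this instance are exact at initialization.

**Comparison to existing works.** Takezawa et al. [8] take $\xi=4\delta$ and show that one gossip step per round suffices if $\rho\le\delta/(6L)$. For $\delta\ge\mu$, Theorem 3 shows that this threshold is sharp up to a constant. Since $W_\rho^M=W_{\rho^M}$, the same choice of $\xi$ with $M$ gossip steps on $W_\rho$ requires
$$M\ge\frac{\log(L/\delta)-\mathcal O(1)}{\log(1/\rho)}.$$

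### D. A special case: linear regression

Let $f_i(x)=\frac12\|A_ix-b_i\|^2$, $H_i=A_i^TA_i$ and $H=\frac1m\sum_iH_i$. The matrix $H$ may be singular. In this subsection, $\mu$ and $L$ denote its smallest and largest nonzero eigenvalues.

**Theorem 4.** *Suppose Assumptions 2 and 3 hold and $W\succeq0$. With $\eta=\min\{\frac1{L+\delta},\frac{1-\rho}{100N\delta}\}$, local DGT has*
$$\mathcal C\lesssim\frac L{\mu(K+1)}+\frac\delta{\mu(1-\rho)}+\frac1{(1-\rho)^2}.$$

The proof is in Section IV-D. For this problem, [1] gives the bound $\Phi$, and Theorem 4 replaces $(L+\delta)/\mu$ in its last term by $1$. By Theorem 1, neither the quadratic structure nor the condition $W\succeq0$ can simply be dropped.

## IV. Proof of the theorems

The vector $v^i_r:=\nabla f_i(x^i_{r,k})-y^i_{r,k}$ does not depend on $k$. With agents stacked as rows, (3)–(4) become
$$\begin{aligned}
x^i_{r,k+1}&=x^i_{r,k}-\eta\big(\nabla f_i(x^i_{r,k})-v^i_r\big),\\
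X_{r+1,0}&=WX_{r,N},\\
V_{r+1}&=WV_r+(I-W)\nabla F(X_{r+1,0}),\qquad V_0=0,
\end{aligned}\tag{6}$$
where $\nabla F(X)$ has rows $\nabla f_i(x^i)$.

We use two standard facts. First, let $g$ be $1$-strongly convex and let $\eta\lambda\nabla g$ be $1$-Lipschitz. Then $x\mapsto x-\eta\lambda\nabla g(x)$ is a $(1-\eta\lambda)$-contraction. Hence the sequence $x_{k+1}=x_k-\eta\lambda(\nabla g(x_k)-u_k)$ satisfies, for any point $P$,
$$\|x_k-P\|\le e^{-k\eta\lambda}\|x_0-P\|+\max_{j<k}\|u_j-\nabla g(P)\|.\tag{7}$$

Second, for a finite convex function $\psi$, the Moreau envelope $\psi_\nu(x)=\min_y\{\psi(y)+\frac1{2\nu}\|y-x\|^2\}$ is convex and $\frac1\nu$-smooth. It inherits the orthogonal symmetries of $\psi$, and
$$\nabla\psi_\nu(x)=p\iff p\in\partial\psi(x-\nu p).\tag{8}$$

### A. Proof of Theorem 1

The instance is a sum of blocks in disjoint variables. The algorithm runs independently on the blocks, and their optimality gaps add. Lemma 1 gives a block that converges slowly when $\tau$ is small. Lemmas 2–4 give blocks that fail when $\tau$ is large. The lemmas are proved in the Appendix.

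**Lemma 1.** *Let $L\ge8\mu$, $f_i(x)=\frac12(\mu x_1^2+Lx_2^2)$ and $x_0=(1,1)$. If $\eta\ge2/L$, then $\mathcal C=\infty$. Otherwise, $\mathcal C\ge1+\frac1{4\tau\mu}$.*

We next construct the cycle. Fix $\omega\in(0,\frac12]$, and put
$$\hat\omega=\frac\omega{1-\omega},\qquad b=(b_1,b_2)=(10-8\hat\omega-\omega,\ 18+8\hat\omega),\qquad\nu=\frac\omega{900}.$$
For $x=(s_1,s_2,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, write $s=(s_1,s_2)$ and $\pi x=(s_2,s_1,-z)$. Define
$$\begin{aligned}
\varphi_1(x)&=\|17s_1+10s_2\|-z,\\
\varphi_2(x)&=\|b_1s_1+b_2s_2\|+12z+8\hat\omega-9,\\
\psi&=\max\{\varphi_1,\ \varphi_1\circ\pi,\ \varphi_2,\ \varphi_2\circ\pi\},\\
g_n(x)&=\tfrac12\|x\|^2+\psi_\nu(x).
\end{aligned}$$
For $n=1$, write $g=g_1$, $P=(1,0,1)$ and $u^\circ=(18,10)$. Let
$$\mathcal T_0=\{(x,u)\in\mathbb R^3\times\mathbb R^2:\ \|x-P\|\le3,\ \|u-u^\circ\|\le0.01\}.$$
Let $\mathcal T_1$ be the image of $\mathcal T_0$ under $\pi$, which acts on $u$ by swapping its two coordinates.

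For two agents, the cycle works as follows. The local phase ends near $(\pm1,0,1)$, and mixing moves the agents to about $(\pm\omega,0,1)$. These two points lie on opposite sides of a smoothed crease of $g$, so their gradients differ by a constant. That difference changes the trackers and sends the agents to $(0,\pm1,-1)$ in the next round. The same thing then happens in reverse. The crease requires curvature of order $1/\omega$.

**Lemma 2.** *The function $g_n$ is $1$-strongly convex, $\frac{901}\omega$-smooth and minimized at $0$. Moreover, $\nabla g(P)=(u^\circ,0)$. If $\|(s,z)-P\|\le\frac1{60}$ and $\|u-u^\circ\|\le0.011$, then the pair*
$$x'=(\omega s,z),\qquad u'=\omega u+(1-\omega)\nabla_sg(x')\tag{9}$$
*belongs to $\mathcal T_1$.*

Since $g$ is $\pi$-invariant, the mirror statement leads back to $\mathcal T_0$.

**Lemma 3.** *Let $W$ have a balanced eigenvalue $\omega\in(0,\frac12]$, with $n_i\in\mathbb R^n$, and suppose $\lambda:=\omega L/2000\ge\mu$. There exist:*

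*(a) an instance satisfying Assumptions 1 and 3 with $\delta=0$, independent of $K$;*

*(b) for each $K$ and $\delta>0$, an instance of dimension $2n+2$ satisfying Assumptions 1, 3 and 4.*

*On each of them, $f(\bar x^r)-f^\star\ge\lambda/8$ for all $r\ge1$ whenever $\eta<2/L$ and $\tau\lambda\ge7$.*

The instance in (b) uses one extra coordinate to switch off the heterogeneity slowly. The agents remain trapped after it has been switched off.

**Lemma 4.** *Let $W=W_\omega$, $f_i(x)=\frac12a_ix^2$ on $\mathbb R$, and $x_0=1$, with $a_1>a_2\ge0$ and $\eta a_1<1$. Then $\mathcal C=\infty$ in each of the following cases:*

*(a) $0\le\omega\le\frac12$, $a_2=0$ and $\tau a_1\ge73$;*

*(b) $\omega=-\rho\le-\frac12$ and $\tau a_2\ge4(1-\rho)^2$.*

We now prove the theorem. Every instance includes the block of Lemma 1. We may assume $\mathcal C<\infty$, so that $\eta<2/L$ and
$$\mathcal C\ge1+\frac1{4\tau\mu}\ge1+\frac L{8\mu N}.\tag{10}$$

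*Case $\rho\le\frac12$.* Take $W=W_\rho$. Here $\Phi\lesssim1+\frac L{\mu N}+\frac\delta\mu+\frac{\rho L}\mu$. We add up to two blocks.

- If $\delta\ge8\mu$, add the block of Lemma 4(a) with $a_1=\delta/4$. Its average curvature and its heterogeneity both equal $\delta/8$. It forces $\tau<292/\delta$.
- If $\rho L\ge2000\mu$, add the four-dimensional block of Lemma 3(b). It forces $\tau<14000/(\rho L)$.

If a block is omitted, the corresponding term of $\Phi$ is bounded by a universal constant. In all cases, (10) gives $\mathcal C\gtrsim\Phi$.

*Case $\rho>\frac12$.* Take $W=W_{-\rho}$. Here $\Phi\lesssim\frac L{\mu(1-\rho)^2}$. Add the block of Lemma 4(b) with $a_2=L/8$ and $a_1=(L+\delta)/8$. It forces $\tau<32(1-\rho)^2/L$, and (10) again gives $\mathcal C\gtrsim\Phi$.

Every block satisfies Assumptions 1, 3 and 4, so their sum does too. ∎

**Remark 2.** In Lemma 3(b), the level at which the method stalls is exponentially small in $K$ relative to the initial gap. Such a dependence is unavoidable when $\delta\le\mu/2$, because the first round of local DGT coincides with that of local DGD. The instances of Theorem 2 do not depend on $K$.

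### B. Proof of Theorem 2

The next lemma extends the cycle to networks without symmetry.

**Lemma 5.** *Let $W\ne J$ satisfy Assumption 2. There are constants $L_W,T_W>0$, a $1$-strongly convex and $L_W$-smooth function $g$, and vectors $U_i$ with $\sum_iU_i=0$, with the following property. For $f_i=\lambda(g-\langle U_i,\cdot\rangle)$ and $x_0=0$, one has $f(\bar x^r)-f^\star\ge\lambda/8$ for all $r\ge1$ whenever $\eta\lambda L_W\le1$ and $\tau\lambda\ge T_W$.*

Set $\lambda=L/(2L_W)$. If $\lambda<\mu$, the claim follows from $\mathcal C\ge1$. Otherwise, add the blocks of Lemmas 1 and 5. Finite complexity forces $\eta<2/L$ and then $\tau<T_W/\lambda$. Hence
$$\mathcal C\ge\frac L{8L_WT_W\,\mu}.$$
For a balanced eigenvalue, the same argument with Lemma 3(a) gives $\mathcal C\gtrsim\omega L/\mu$. ∎

### C. Proof of Theorem 3

We use the notation from the proof of Lemma 3, with $\omega=\rho$ and $n=1$. Let
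$$f_i(x,\zeta)=\lambda g(x)+\frac\lambda2\zeta^2-\lambda\chi(\zeta)h_i(x),\qquad\chi(\zeta)=\theta(2-2\zeta/\zeta_0),$$
and start at $(0,\zeta_0)$. Taking first $B$ and then $\zeta_0$ large makes the Hessian of the last term at most $\min\{\delta,\lambda/2\}$ in norm. Thus each $f_i$ is strongly convex. Since $\chi(\zeta_0)=\chi'(\zeta_0)=0$, the initial gradients agree.

Let $\xi\le\lambda/1000$. First run the method with $\chi h_i$ replaced by the linear function $\langle c_i,x\rangle$. From a reduced state $(x,u)\in\mathcal T_0$, the local solution $x^+$ satisfies
$$\nabla g(x^+)-(u,0)+\frac\xi\lambda(x^+-x)=0 .$$
Strong convexity gives
$$\|x^+-P\|\le\|u-u^\circ\|+\frac\xi\lambda\|x-P\|\le0.013<\frac1{60}.$$
By Lemma 2, the state alternates between $\mathcal T_0$ and $\mathcal T_1$, with $|z|\ge\frac12$ after every round.

Every local solution and every mixed point of this run has $\|x\|<5$ and $0\le\zeta<\zeta_0/2$. Near such points, $\chi h_i=\langle c_i,x\rangle$. The local solutions are therefore stationary for the true subproblems, which are strongly convex. Hence the two runs coincide, which proves the first claim.

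Finally, add a coordinate with loss $\frac\mu2x^2$, started at $1$. Each round multiplies it by $\xi/(\xi+\mu)$, so $\mathcal C\ge\xi/(2\mu)$. This gives the second claim for $\xi>\lambda/1000$. ∎

### D. Proof of Theorem 4

We rescale the iteration so that $L$ disappears, and then bound its spectral radius.

Components in $\ker H$ stay constant and do not affect $f$. We therefore work on the range of $H$ and translate a minimizer to $0$. Define
$$M_i=\eta\sum_{k<N}(I-\eta H_i)^k,\qquad M=\eta\sum_{k<N}(I-\eta H)^k .$$
The local phase maps $x^i$ to $x^i-M_iy^i$. Put $\gamma=1-\rho$, $e=\tau\delta\le\gamma/100$ and $\sigma=\tau\mu/(1+\tau\mu)$.

**Lemma 6.** *The symmetric matrices*
$$S=HM,\qquad E_i=M^{1/2}(H_i-H)M^{1/2},\qquad\Delta_i=M^{-1/2}(M_i-M)M^{-1/2}$$
*satisfy $\sigma I\preceq S\preceq I$, $\sum_iE_i=0$, $\|E_i\|\le e$ and $\|\Delta_i\|\le3e$.*

In this subsection, $X$ and $Y$ are the vectors obtained by stacking $M^{-1/2}x^i$ and $M^{1/2}y^i$. The operators $E$ and $\Delta$ are block diagonal, and $W$ and $J$ act on the agent index. One round is
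$$X'=W(X-Y-\Delta Y),\qquad Y'=W\big(Y+(S+E)(X'-X)\big).\tag{11}$$
Bars denote projection by $J$, and tildes denote projection by $I-J$. The iterates lie in the invariant subspace
$$\bar Y=S\bar X+JE\tilde X.\tag{12}$$

**Lemma 7.** *Let $t\in\mathbb C$ with $|t|\ge1-\frac12\min\{\sigma,\gamma^2\}$. Let $s\in[\sigma,1]$, $\omega\in[0,\rho]$ and $D=(t-\omega)^2+\omega^2s(t-1)$. Then $s\le2|t-1+s|$ and $|t-1|\le3|t-1+s|$. Moreover,*
$$\frac1{|D|}\le\frac4{\gamma^2},\quad\frac{|t-1|}{|D|}\le\frac6\gamma,\quad\frac{|t-\omega|}{|D|}\le\frac{10}\gamma,\quad\frac{|t-1||t-\omega|}{|D|}\le9,\quad\frac{s|t-1|}{|D|}\le6 .$$

Suppose that (11), restricted to (12), has an eigenvalue $t$ as in Lemma 7, with eigenvector $(X,Y)$. Set
$$V=(t-1)X,\qquad Z=\|Y\|+\|V\|,\qquad A=-(W-J)\Delta Y,\qquad B=(W-J)EV .$$
Then $\|A\|\le0.03\gamma\|Y\|$ and $\|B\|\le0.01\gamma\|V\|$.

On the range of $I-J$, choose a joint orthonormal eigenbasis of $W$ and $S$. In a coordinate with eigenvalues $\omega$ and $s$, (11) reads
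$$(t-\omega)\tilde X+\omega\tilde Y=A,\qquad(t-\omega)\tilde Y-\omega s(t-1)\tilde X=B .$$
Its solution is
$$\tilde X=\frac{(t-\omega)A-\omega B}D,\qquad\tilde Y=\frac{\omega s(t-1)A+(t-\omega)B}D .$$
Lemma 7 gives
$$\begin{aligned}
\|\tilde Y\|&\le6\|A\|+10\|B\|/\gamma\le0.18Z,\\
\|\tilde V\|&\le9\|A\|+6\|B\|/\gamma\le0.27Z,\\
e\|\tilde X\|&\le e\big(10\|A\|/\gamma+4\|B\|/\gamma^2\big)\le0.003Z .
\end{aligned}$$
For the averages, (11) gives $\bar V=-\bar Y-J\Delta Y$. Together with (12), this yields
$$(t-1+S)\bar Y=-SJ\Delta Y+(t-1)JE\tilde X .$$
Hence $\|\bar Y\|\le6e\|Y\|+3e\|\tilde X\|\le0.07Z$, and then $\|\bar V\|\le0.1Z$.

Adding the bounds on $\tilde Y$, $\tilde V$, $\bar Y$ and $\bar V$ gives $Z\le0.62Z$. Thus $Y=V=0$, so $A=B=0$ and $\tilde X=0$. By (12), $\bar X=0$ as well, which is a contradiction.

The spectral radius is therefore less than $1-\frac12\min\{\sigma,\gamma^2\}$, and $\mathcal C\lesssim\frac1{\tau\mu}+\frac1{\gamma^2}$. Substituting the value of $\eta$ proves the theorem. ∎

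## V. Conclusions

The bound (2) is the worst-case communication complexity of local DGT with a constant step size, and over-parameterization does not improve it. Under positive semidefinite mixing, the dependence on $L/\mu$ for large $K$ is a nonlinear effect that least squares does not exhibit. It arises because the tracker is updated with gradients evaluated at the mixed points. Our lower bounds are specific to this update. They do not cover methods that build their corrections from displacements, such as Scaffnew [19].

## Appendix

### A. Proof of Lemma 1

The agents stay in consensus and perform gradient descent. If $\eta\ge2/L$, the second coordinate does not tend to zero. Otherwise $\eta\mu<\frac14$, and the gap after $r$ rounds is at least
$$\frac\mu2(1-\eta\mu)^{2Nr}\ge\frac\mu2e^{-4\tau\mu r}.\qquad∎$$

### B. Proof of Lemma 2

Strong convexity is immediate, and the smoothness constant is $1+1/\nu\le901/\omega$. The function is invariant under $\pi$ and under $s\mapsto-s$. Its unique minimizer is fixed by both maps, so it equals $0$.

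Let $n=1$. Since $0<\hat\omega\le1$, we have $b_1\ge\frac32$ and $\|b\|^2\le424+128\hat\omega+128\hat\omega^2\le680$. All four pieces of $\psi$ are therefore $30$-Lipschitz. Put $Q=(\omega,0,1)$. Using $(1-\omega)\hat\omega=\omega$, the pieces take the following values.

| Point | $\varphi_1$ | $\varphi_1\circ\pi$ | $\varphi_2$ | $\varphi_2\circ\pi$ |
|---|---|---|---|---|
| $P$ | $16$ | $11$ | $13-\omega$ | $16\hat\omega-3\le13$ |
| $Q$ | $17\omega-1$ | $10\omega+1$ | $3+18\omega-\omega^2$ | $\omega b_2+8\hat\omega-21\le0$ |

At $P$ the largest piece is $\varphi_1$, and at $Q$ it is $\varphi_2$, in each case by a margin of at least $2$. Hence $\psi=\varphi_1$ within distance $\frac1{30}$ of $P$, and $\psi=\varphi_2$ within distance $\frac1{30}$ of $Q$.

Take $p=(17,10,-1)$. The point $P-\nu p$ is within $\frac1{90}$ of $P$, and $17s_1+10s_2>0$ there. By (8), $\nabla g(P)=P+p=(18,10,0)$.

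Next take $p=(b,12)$. The point $x'-\nu p$ is within $\frac1{60}+30\nu\le\frac1{30}$ of $Q$. Also,
$$\langle b,\omega s-\nu b\rangle\ge\omega\Big(\frac32-\frac{30}{60}\Big)-680\nu>0 .$$
By (8), $\nabla_sg(x')=\omega s+b$.

The definition of $b$ gives
$$\omega u^\circ+(1-\omega)\big((\omega,0)+b\big)=(10,18)=\pi u^\circ .$$
Subtracting this from (9), we obtain
$$\|u'-\pi u^\circ\|\le\omega\|u-u^\circ\|+\omega(1-\omega)\|s-(1,0)\|\le\frac{0.011}2+\frac1{240}<0.01 .$$
Finally, $\|x'-\pi P\|\le\|(\omega,-1,2)\|+\frac1{60}<3$. ∎

### C. Proof of Lemma 3

*Reduction to three dimensions.* Define the linear isometries $\iota_i(s_1,s_2,z)=(s_1n_i,s_2n_i,z)$ on $\mathbb R^3$. By Cauchy–Schwarz, $\psi(y)\ge\psi(\iota_i^Ty)$, with equality on the range of $\iota_i$. Hence $\iota_i$ maps subgradients to subgradients, and (8) gives
$$\nabla g_n(\iota_ix)=\iota_i\nabla g(x).$$
Mixing maps the family $(\iota_i(s,z))_i$ to $(\iota_i(\omega s,z))_i$. Put $c_i=\iota_i(u^\circ,0)$. Since $\omega\ne1$, we have $\sum_in_i=0$, and so $\sum_ic_i=0$.

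*Part (a).* Take $f_i=\lambda(g_n-\langle c_i,\cdot\rangle)$ and $x_0=0$. Then $f=\lambda g_n$ is $\mu$-strongly convex and $\frac L2$-smooth.

By induction in (6), the iterates have the form $x^i=\iota_ix$ and $v^i=\lambda\iota_i(v,0)$, with $x\in\mathbb R^3$ and $v\in\mathbb R^2$. Put $u=v+u^\circ$. Within a round, the local phase is
$$x_{k+1}=x_k-\eta\lambda\big(\nabla g(x_k)-(u_k,0)\big),\tag{13}$$
with $u_k=u$. Communication is the map (9) applied to $(x_N,u_N)$. The initial state $(0,u^\circ)$ lies in $\mathcal T_0$.

For use in part (b), we allow $u_k$ to vary during a round, subject to
$$\|u_k-u_0\|\le0.001\qquad(0\le k\le N).\tag{14}$$
If the round starts in $\mathcal T_0$, then (7) gives $\|x_k-P\|\le3.011$, and so $\|x_k\|<5$. It also gives
$$\|x_N-P\|\le3e^{-7}+0.011<\frac1{60}.$$
By Lemma 2, the next round starts in $\mathcal T_1$. By symmetry, the state alternates between the two sets forever. After each round, the common $z$-coordinate satisfies $|z|\ge\frac12$, so the gap is at least $\lambda/8$.

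*Part (b).* Fix a smooth function $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. For $B\ge5$ and $0<\alpha\le1$, set
$$h_i(x)=\langle c_i,x\rangle\,\theta\Big(2-\frac{\|x\|}B\Big),\qquad
\chi(\zeta)=\begin{cases}\theta(\alpha\log\zeta),&\zeta>0,\\0,&\zeta\le0.\end{cases}$$
Define
$$f_i(x,\zeta)=\lambda g_n(x)+\frac\mu2\zeta^2-\lambda\chi(\zeta)h_i(x),$$
and start at $(0,e^{1/\alpha})$, where $\chi=1$. Since $\sum_ih_i=0$, the average loss satisfies Assumption 1.

There is a universal constant $C_0$ such that
$$|h_i|\le C_0B,\quad\|\nabla h_i\|\le C_0,\quad\|\nabla^2h_i\|\le\frac{C_0}B,\qquad|\chi'|,\ |\chi''|,\ |\zeta\chi'|\le C_0\alpha .$$
The Hessian of $\lambda\chi h_i$ thus has norm $\lesssim\lambda(1/B+\alpha B)$. Choose $B$ large and then $\alpha$ small, so that this norm is at most $\min\{\delta,\mu/2\}$ and
$$105\lambda C_0\alpha\le\frac\mu2,\qquad21NC_0\alpha\le0.001.\tag{15}$$
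Then Assumption 3 holds and every $f_i$ is strongly convex. Since $\chi$ vanishes near $0$, every $f_i$ is minimized at $(0,0)$. This gives Assumption 4.

As long as $\|x\|<5$, we have $h_i(\iota_ix)=\langle u^\circ,s\rangle$ for every $i$. All agents therefore share the same $\zeta$, and the $\zeta$-component of $v^i$ stays zero. The reduced recursion is again (13) followed by (9), now with $u_k=v+\chi(\zeta_k)u^\circ$ and
$$\zeta_{k+1}=\zeta_k-\eta\big(\mu\zeta_k-\lambda\chi'(\zeta_k)\langle u^\circ,s_k\rangle\big).$$
Since $\chi'$ vanishes for $\zeta\le1$, we have $|\chi'(\zeta)|\le C_0\alpha\zeta$ for all $\zeta>0$. Also $\|u^\circ\|<21$ and $\eta\mu<\frac14$. By (15), it follows that $\zeta_k/2\le\zeta_{k+1}\le\zeta_k$.

Hence $\chi(\zeta_k)$ changes by at most $C_0\alpha$ per step. Using (7) and (15), induction on $k$ now proves (14) together with $\|x_k\|<5$. The argument of part (a) applies. ∎

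### D. Proof of Lemma 4

Let $q_i=(1-\eta a_i)^N$ and $p_i=\eta\sum_{k<N}(1-\eta a_i)^k$. For any pair of numbers, a bar denotes half their sum and a tilde denotes half their difference, as in $\tilde a=(a_1-a_2)/2$. Then $\tilde a>0$, $\tilde q<0$ and $\tilde p\le0$. The identities $p_ia_i=1-q_i$ give
$$\bar p\bar a+\tilde p\tilde a=1-\bar q,\qquad\bar p\tilde a+\tilde p\bar a=-\tilde q.\tag{16}$$
With $v=v^1=-v^2$, recursion (6) becomes
$$\bar x'=\bar q\bar x+\tilde q\tilde x+\tilde pv,\qquad\tilde x'=\omega(\tilde q\bar x+\bar q\tilde x+\bar pv),\qquad v'=\omega v+(1-\omega)(\tilde a\bar x'+\bar a\tilde x').$$
It starts from $(\bar x,\tilde x,v)=(1,0,0)$.

For large $|t|$, let $\bar Z=\sum_{r\ge1}\bar x_rt^{-r}$ and $\tilde Z=\sum_{r\ge1}\tilde x_rt^{-r}$. Put $\kappa=(1-\omega)t/(t-\omega)$. Eliminating the transform of $v$ gives
$$\underbrace{\begin{pmatrix}t-\bar q-\kappa\tilde p\tilde a&-\tilde q-\kappa\tilde p\bar a\\-\omega(\tilde q+\kappa\bar p\tilde a)&t-\omega(\bar q+\kappa\bar p\bar a)\end{pmatrix}}_{\Gamma(t)}\begin{pmatrix}\bar Z\\\tilde Z\end{pmatrix}=\begin{pmatrix}\bar q\\\omega\tilde q\end{pmatrix}=:c .$$
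Expanding the determinant and using (16), we find
$$(1+\omega)\det\Gamma(-1)=(1+\bar q)\big[(1+\omega)^2-2\omega^2(1-\bar q)\big]-2\omega^2\tilde q^2+(1-\omega)^2\tilde p\tilde a.\tag{17}$$

This quantity is nonpositive in both cases.

- In case (a), $p_2=\tau$ and $p_1\le1/a_1$. Thus $\tilde p\tilde a\le(1-\tau a_1)/4\le-18$, and (17) is at most $\frac92-\frac{18}4=0$.
- In case (b), $1-\bar q\ge1-e^{-4(1-\rho)^2}\ge2(1-\rho)^2$. Since $4\rho^2\ge1$, the bracket in (17) is nonpositive, as are the other two terms.

Because $\det\Gamma(t)\sim t^2$ as $t\to-\infty$, there is a root $t_0\le-1$ of $\det\Gamma$. At this root, $\kappa>0$.

Let $\Gamma_1,\Gamma_2$ be the columns of $\Gamma$, so that $\bar Z=\det(c,\Gamma_2)/\det\Gamma$. We show that the numerator is nonzero at $t_0$. If $\omega=0$, it equals $\bar qt_0\ne0$. If $\omega\ne0$, then
$$\det(c,\Gamma_1)=-\omega\Big[\tilde qt_0+\kappa\tilde a\,\frac{q_1p_2+q_2p_1}2\Big]\ne0 .$$
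The first entry of $\Gamma_2$ is positive and $\det\Gamma(t_0)=0$, so $\Gamma_1$ is a multiple of $\Gamma_2$. Hence $\det(c,\Gamma_2)\ne0$.

The rational function $\bar Z$ therefore has a pole of modulus at least $1$, and $\bar x_r$ cannot decay geometrically. ∎

### E. Proof of Lemma 5

*Geometry.* Write $i\sim j$ if rows $i$ and $j$ of $W$ are equal, and let $C_i$ be the class of $i$. Let $\Pi$ be the orthogonal projector with $\Pi_{ij}=1/|C_i|$ for $i\sim j$ and $\Pi_{ij}=0$ otherwise. Then $\Pi W=W\Pi=W$. We claim that
$$w_{ij}<\Pi_{ii}\qquad\text{for all }i,j.\tag{18}$$
Indeed, $|C_i|w_{ij}=\sum_{l\in C_i}w_{lj}\le1$. Equality would mean that row $j$ is supported in $C_i$. Since $w_{jj}>0$, we would have $j\in C_i$, so every row of $C_i$ would be supported in $C_i$. As $\rho<1$, this forces $C_i$ to contain all agents, and then $W=J$. This proves (18).

On $\mathbb R^m\times\mathbb R^m\times\mathbb R$, let $\pi(s_1,s_2,z)=(s_2,s_1,-z)$. Let $a_i$ and $w_i$ be the $i$th rows of $\Pi$ and $W$. Set
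$$P_i=(a_i,0,1),\qquad Q_i=(w_i,0,1)=\sum_jw_{ij}P_j .$$
For parameters $\Lambda,q>0$, let $U_i$ and $G_i$ be the rows of
$$\begin{aligned}
U&=\big[\,\Lambda(\Pi-J),\ \ \Lambda(W-J)+2(W-W^2),\ \ 0\,\big],\\
G&=\big[\,2W,\ \ \Lambda(\Pi+W)-2W^2,\ \ (q+1)\mathbf 1\,\big].
\end{aligned}$$
Then $\sum_iU_i=0$. Using $(I-W)(\Pi+W)=\Pi-W^2$, and letting $\pi$ act on each row, we obtain
$$WU+(I-W)G=\pi U.\tag{19}$$

*The function.* Define
$$k_i(x)=1+\langle U_i-P_i,x-P_i\rangle+2\|x-P_i\|,\qquad\ell_i(x)=\tfrac12\|w_i\|^2+\langle G_i-Q_i,x-Q_i\rangle .$$
These functions depend only on the class of $i$. Let $\psi=\max_i\{k_i,\ \ell_i,\ k_i\circ\pi,\ \ell_i\circ\pi\}$.

At the points $P_j$ (with $j\not\sim i$), $Q_j$, $\pi P_j$ and $\pi Q_j$, the coefficients of $\Lambda$ in $k_i$ are, respectively,
$$-\Pi_{ii},\qquad w_{ij}-\Pi_{ii},\qquad w_{ij}-\Pi_{ii},\qquad(W^2)_{ij}-\Pi_{ii}.$$
All are negative, by (18) and the bound $(W^2)_{ij}\le\max_lw_{il}$. Choose $\Lambda$ so that every $k_i$ is negative at these points. Then choose $q$ so that every $\ell_i$ is negative at all $\pi P_j$ and $\pi Q_j$. Finally, note that
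$$\ell_i(a,0,1)=\tfrac12\|a\|^2-\tfrac12\|a-w_i\|^2 .$$
It follows that $k_i$ is the unique largest piece at $P_i$, with value $1$. Likewise, $\ell_i$ is the unique largest piece at $Q_i$, with value $\frac12\|w_i\|^2>0$.

Choose $0<\epsilon_0\le(1-\rho)/(8\sqrt m)$ so that $\psi=k_i$ within $2\epsilon_0$ of $P_i$ and $\psi=\ell_i$ within $2\epsilon_0$ of $Q_i$. Let $g=\frac12\|\cdot\|^2+\psi_\nu$. For sufficiently small $\nu$, (8) gives two properties.

1. If $\|x-Q_i\|\le\epsilon_0$, then $\nabla g(x)=G_i+x-Q_i$.
2. If $\|u-U_i\|\le1$, then $\nabla g(\hat x)=u$ for some $\hat x$ within $\epsilon_0/2$ of $P_i$.

For the second property, note that $\partial\psi(P_i)$ is the ball of radius $2$ about $U_i-P_i$. For small $\nu$ it contains $p=(u-P_i)/(1+\nu)$, and we take $\hat x=P_i+\nu p$.

Set $L_W=1+1/\nu$ and $T_W=\log(8/\epsilon_0)$.

*The cycle.* Let $u$ be the matrix with rows $u^i=U_i+v^i/\lambda$. Suppose a round starts with
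$$\|u-U\|_F\le1,\qquad\|x^i-P_i\|\le3\quad\text{for all }i.\tag{20}$$
This holds initially. By (7) and property 2, each local phase ends within $4e^{-T_W}+\epsilon_0/2=\epsilon_0$ of $P_i$. Each mixed point $x'^i$ is then within $\epsilon_0$ of $Q_i$, and so within $2\sqrt2+\epsilon_0<3$ of $\pi P_i$.

By (6), (19) and property 1,
$$\|u'-\pi U\|_F=\|W(u-U)+(I-W)(X'-Q)\|_F\le\rho+2\sqrt m\,\epsilon_0\le1 .$$
Here $X'$ and $Q$ have rows $x'^i$ and $Q_i$, and we used $\mathbf 1^T(u-U)=0$.

The next round thus satisfies the $\pi$-image of (20), and the two conditions alternate forever. For all $r\ge1$, the $z$-coordinate of $\bar x^r$ has modulus at least $\frac12$. The minimizer of $g$ is fixed by $\pi$, so its $z$-coordinate is zero. Strong convexity gives a gap of at least $\lambda/8$. ∎

### F. Proof of Lemma 6

For an eigenvalue $h\in[\mu,L]$ of $H$, we have $0\le(1-\eta h)^N\le1/(1+\tau h)$. Since $S=I-(I-\eta H)^N$, this gives $\sigma I\preceq S\preceq I$ and $M^{-1}\preceq H+I/\tau$. Also $0\preceq M\preceq\tau I$ and $0\preceq M_i\preceq\tau I$. The claims about $E_i$ follow.

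Telescoping gives $\|(I-\eta H_i)^k-(I-\eta H)^k\|\le k\eta\delta$, and so $\|M_i-M\|\le\tau e$. Moreover,
$$H(M_i-M)=(I-\eta H)^N-(I-\eta H_i)^N-(H_i-H)M_i$$
has norm at most $2e$. Since $M$ and $H$ commute,
$$\|M^{-1}(M_i-M)\|\le\|(H+I/\tau)(M_i-M)\|\le3e .$$
The symmetric matrix $\Delta_i$ is similar to $M^{-1}(M_i-M)$, so $\|\Delta_i\|\le3e$. ∎

### G. Proof of Lemma 7

If $0\le a\le1-\min\{\sigma,\gamma^2\}$, then $|t-a|\ge|t|-a\ge(1-a)/2$. Therefore
$$1-a\le2|t-a|,\qquad|t-a'|\le3|t-a|\quad\text{for all }a'\in[a,1].\tag{21}$$
Taking $a=1-s$ proves the first two claims.

As a monic quadratic in $t$, $D$ has the values
$$D(0)=\omega^2(1-s)\ge0,\qquad D(\omega)\le0,\qquad D(1)=(1-\omega)^2>0 .$$
Its roots are therefore real. Their sum $2\omega-\omega^2s$ is nonnegative, so they satisfy $0\le t_1\le\omega\le t_2<1$.

From $(1-t_1)(1-t_2)=(1-\omega)^2$, we get $1-t_2\ge\gamma^2$, so (21) applies to both roots. From $t_1t_2=\omega^2(1-s)$ and $t_1\le\omega\le t_2$, we get $t_1\le1-s$.

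Put $d_j=|t-t_j|$. Then $|D|=d_1d_2\ge(1-\omega)^2/4$, and (21) gives
$$d_1\ge\frac\gamma2,\qquad s\le2d_1,\qquad|t-\omega|\le3d_1,\qquad|t-1|\le3d_2 .$$
These inequalities prove four of the five displayed bounds. The remaining one follows from
$$\frac{|t-\omega|}{|D|}\le\frac{|t-1|}{|D|}+\frac{1-\omega}{|D|}\le\frac6\gamma+\frac4\gamma .\qquad∎$$
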